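\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{hypo}{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short convergence proof for learned feedback laws in finite horizon
control problems with smooth value function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Kunisch and
V\'asquez-Varas for the learning of finite horizon feedback laws. As in their
work, the value function is $C^2$ in the state, the ansatz approximates it in
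$C^1$, and the optimal trajectories stay in a compact subset of a convex domain.
The proof consists of one identity and one application of Gronwall's inequality,
and it uses neither exit times nor weak compactness. If $\varepsilon_k>0$ bounds
the approximation error, then, for suitable penalties, the mean error of the cost
and the mean square error of the controls are $O(\varepsilon_k^2)$. As in the
original proof, the controls converge for almost every initial condition along a
subsequence. Two examples show that neither the positivity of $\varepsilon_k$ nor
the passage to a subsequence can be omitted.
\end{abstract}

\noindent\textbf{Keywords:} optimal feedback control, Hamilton--Jacobi--Bellman
equation, learning, error estimates.

\section{Introduction}

An optimal feedback law for a nonlinear system can be read off from the gradient
of a smooth value function. In high dimension this function is out of reach of
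grid based solvers for the Hamilton--Jacobi--Bellman (HJB) equation, and one
turns to parametrized approximations, for instance polynomial Galerkin methods
\citep{KK} or regression on open loop data \citep{AKK}. Another possibility is to
choose the parameters by minimizing the closed loop cost, averaged over the
initial conditions. This was done with neural networks by \citet{KW1,KW2} and
with polynomials by \citet{KVW}. For finite horizon problems and a general
ansatz, convergence is the main result of \citet[Theorem~1]{KV}. It concerns a
value function which is $C^2$ in the state, which the ansatz approximates in
$C^1$, and whose closed loop stays away from the boundary of the domain. It
asserts that the discretized learning problems are solvable, that the mean excess
cost is at most linear in the approximation error, and that the learned controls
converge to optimal ones.

The purpose of this paper is to prove that theorem more simply, under the same
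assumptions. The original proof, which is the only one known to us, has three
parts. Feasibility is shown by a contradiction involving an exit time. The cost
is estimated by a chain of inequalities between Hamiltonians. The controls are
treated by weak compactness in $L^2$ and $H^1$, a compact embedding, lower
semicontinuity, and convergence of norms. We work instead with a single number,
the $L^2$ distance between a control and the optimal feedback \emph{evaluated
along the trajectory of that control}. Its square is, up to a factor, exactly the
excess cost. By Gronwall's inequality it also dominates the distance to the
optimal control. Thus the cost estimate becomes an identity and the third part
disappears. A projection onto the domain removes the exit time. The shorter
argument also gives a quadratic rate for the cost and a rate for the controls.

Two points in the wording of the original theorem need care. Its proof passes to
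a subsequence before treating the controls, and its penalty coefficient is
positive only if the approximation error is. Neither restriction appears in the
statement. We make both explicit, and we show that the statement is false without
either of them.

The tools are known. The identity is the completion of squares behind the
classical verification theorem \citep{FR}, and its discrete analogue is the
performance difference lemma of \citet{KL}. The closest later work is
\citet{KVa}, on infinite horizon problems. Theorem~5.1 there already bounds the
excess cost by the square of the uniform feedback error, while the convergence of
controls is still formulated through weak limit points (Theorem~5.5). Learning
with nonsmooth value functions is studied in \citet{KVb}, where feasibility again
rests on an exit time (Corollary~4.5). A linear bound on the cost for general
dynamics is given by \citet{JP}, and local $L^2$ estimates for the controls
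generated by Taylor feedbacks in a bilinear problem by \citet{BKP}. From
\citet{KV} we keep the comparison of the minimizer with an approximation of the
value function, and the use of Gronwall's inequality for feasibility. Our
contribution is to state the Gronwall estimate in terms of the very quantity that
occurs in the identity, so that it settles the convergence of the controls as
well.

Sections~\ref{sec:control} and~\ref{sec:learning} set up the control problem and
the learning problem. The two lemmas are in Section~\ref{sec:residual}, and the
theorem is deduced from them in Section~\ref{sec:main}.
Section~\ref{sec:examples} contains the two examples, on which the proof does not
depend.

We use the following notation. The Euclidean norm, the induced matrix norm and
the Lebesgue measure are all written $|\cdot|$, and $|\cdot|_1$ is the $\ell_1$
norm. The norms $\norm{\cdot}_{L^2}$ and $\norm{\cdot}_{L^\infty}$ refer to the
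time interval $(t_0,T)$. The space $E=C([0,T];C^2(\Ob))$ carries its usual
topology, whereas
\[
\norm{v}=\max_{t\in[0,T]}\Big(\max_{\Ob}|v(t,\cdot)|
+\max_{\Ob}|\nabla_y v(t,\cdot)|\Big)
\]
denotes the weaker norm of $C([0,T];C^1(\Ob))$.

\section{Control problem and dynamic programming}
\label{sec:control}

Let $\Omega\subset\R^d$ be open, bounded and convex, and let $T,\beta>0$,
$B\in\R^{d\times M}$ and $f\in C([0,T];C^1(\Ob;\R^d))$. Let
$\ell\in C([0,T];C^1(\Ob))$ and $g\in C^1(\Ob)$ be nonnegative. The open loop
problem is to minimize
\begin{equation}\label{eq:P}
\begin{gathered}
J(t_0,y_0,u)=\int_{t_0}^T\Big(\ell(t,y)+\frac\beta2|u|^2\Big)dt+g(y(T)),\\
\text{where}\quad y'=f(t,y)+Bu,\quad y(t_0)=y_0,
\end{gathered}
\end{equation}
over the controls $u\in L^2((t_0,T);\R^M)$ whose state remains in the set $\Ob$
on which the data are given. The infimum is the value function $V(t_0,y_0)$.

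With $H(t,y,p)=\ell(t,y)+p^\top f(t,y)-\frac1{2\beta}|B^\top p|^2$ we have, for
all $p\in\R^d$ and $u\in\R^M$,
\begin{equation}\label{eq:square}
\ell(t,y)+\frac\beta2|u|^2+p^\top\big(f(t,y)+Bu\big)
=H(t,y,p)+\frac\beta2\Big|u+\frac1\beta B^\top p\Big|^2 .
\end{equation}
Like \citet{KV}, we start from the classical fact that a smooth value function
solves the HJB equation. Since differentiability in time is not among the
hypotheses of the theorem, the standard derivation is included in
Appendix~\ref{app}.

\begin{prop}\label{prop:HJB}
If $V\in C([0,T];C^1(\Ob))$, then $V\in C^1([0,T]\times\Ob)$ and
\begin{equation}\label{eq:HJB}
\partial_tV+H(t,y,\nabla_yV)=0\ \text{ in }[0,T]\times\Ob,\qquad V(T,\cdot)=g .
\end{equation}
\end{prop}

\section{Formulation of the learning problem}
\label{sec:learning}

Let $\omega\ne\emptyset$ be open with $\overline\omega\subset\Omega$, and put
$Q=[0,T]\times\omega$. Each $v\in E$ generates a feedback and a closed loop
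vector field,
\[
U_v=-\frac1\beta B^\top\nabla_yv,\qquad F_v=f+BU_v .
\]
We extend $f$, $\ell$, $g$, $U_v$ and $F_v$ to all $y\in\R^d$ by composing them
with the nearest point projection onto $\Ob$. Because $\Ob$ is convex and
compact, the extensions are bounded, continuous, and Lipschitz in $y$ uniformly
in $t$. Hence for every $v\in E$ and $(t_0,y_0)\in Q$ the equations
\begin{equation}\label{eq:loop}
y_v'=F_v(t,y_v),\qquad y_v(t_0)=y_0,\qquad u_v(t)=U_v(t,y_v(t))
\end{equation}
determine a state and a control on all of $[t_0,T]$. These are bounded and depend
continuously on $(t_0,y_0)$, which we omit from the notation. The closed loop
cost and its average are
\begin{align*}
\cV(t_0,y_0,v)&=\int_{t_0}^T\Big(\ell(t,y_v)+\frac\beta2|u_v|^2\Big)dt+g(y_v(T)),\\
\cJ(v)&=\frac1{|Q|}\int_Q\cV(t_0,y_0,v)\,dt_0\,dy_0 .
\end{align*}
Let $\cD$ be the set of those $v\in E$ for which one compact subset of $\Omega$
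contains the trajectories $y_v$ for all $(t_0,y_0)\in Q$. The learning problem is
to minimize $\cJ$ over the closure $\overline\cD$ of $\cD$ in $E$. The extension
has no effect on trajectories that remain in $\Ob$, so this is the problem of
\citet{KV}.

\section{Residual of a feedback law}
\label{sec:residual}

For $v,w\in E$ and $(t_0,y_0)\in Q$ we measure how far the control $u_w$ is from
obeying the feedback $U_v$ by
\[
\rho(w,v)=\norm{u_w-U_v(\cdot,y_w)}_{L^2}.
\]
Since $u_w-U_v(\cdot,y_w)=U_{w-v}(\cdot,y_w)$, we have
\begin{equation}\label{eq:rho}
\rho(w,v)\le\frac{\sqrt T\,|B|}{\beta}\,\norm{w-v}.
\end{equation}

\begin{lemma}\label{lem:gronwall}
For every $v\in E$ there is a constant $K_v$ such that, for all $w\in E$ and
$(t_0,y_0)\in Q$,
\[
\norm{y_w-y_v}_{L^\infty}+\norm{u_w-u_v}_{L^2}\le K_v\,\rho(w,v).
\]
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant in $y$ of both $F_v$ and $U_v$, and put
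$\eta=u_w-U_v(\cdot,y_w)$. Then $y_w'=F_v(t,y_w)+B\eta$, and therefore
\[
|y_w(t)-y_v(t)|\le\sqrt T\,|B|\,\rho(w,v)+L\int_{t_0}^t|y_w-y_v|\,ds .
\]
Gronwall's inequality gives
$\norm{y_w-y_v}_{L^\infty}\le e^{LT}\sqrt T\,|B|\,\rho(w,v)$. The bound for the
controls follows from $|u_w-u_v|\le|\eta|+L|y_w-y_v|$.
\end{proof}

\begin{lemma}\label{lem:identity}
Let $V,w\in E$ and $(t_0,y_0)\in Q$. If $y_w$ remains in $\Ob$, then
\[
\cV(t_0,y_0,w)-V(t_0,y_0)=\frac\beta2\,\rho(w,V)^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:square} with $p=\nabla_yV(t,y_w)$, and by \eqref{eq:HJB},
\[
\ell(t,y_w)+\frac\beta2|u_w|^2+\frac{d}{dt}V(t,y_w)
=\frac\beta2\,|u_w-U_V(t,y_w)|^2 .
\]
Integrate over $(t_0,T)$ and use $V(T,\cdot)=g$.
\end{proof}

\section{Convergence of the finite dimensional problems}
\label{sec:main}

The ansatz is required to satisfy the following condition.

\begin{hypo}\label{hyp}
For each $k\ge1$ let $X_k=\R^{N_k}$ and let $\cI_k:X_k\to E$ be continuous. There
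are $\vartheta_k\in X_k$ with $\norm{\cI_k(\vartheta_k)-V}\to0$.
\end{hypo}

We fix positive numbers $\varepsilon_k\to0$ with
$\norm{\cI_k(\vartheta_k)-V}\le\varepsilon_k$. Equality may be taken whenever the
left-hand side is not zero. For $\gamma>0$ and $r\in[0,1]$ the finite dimensional
problem is
\begin{equation}\label{eq:Pk}
\min_{\theta\in X_k,\ \cI_k(\theta)\in\overline\cD}\
\cJ(\cI_k(\theta))+\gamma P(\theta),
\qquad P(\theta)=\frac{1-r}2|\theta|^2+r|\theta|_1 .
\end{equation}

\begin{theo}\label{thm}
Let $V\in\cD$ and let Hypothesis~\ref{hyp} hold. Then there is $k_0$ such that
\eqref{eq:Pk} has a solution for all $k\ge k_0$, $\gamma>0$ and $r\in[0,1]$.
Given $r$ and $k\ge k_0$, let $\theta_k$ be any solution for the coefficient
$\gamma_k=\varepsilon_k^2/(1+P(\vartheta_k))$, and put $v_k=\cI_k(\theta_k)$ and
$u_k=u_{v_k}$.
\begin{enumerate}
\item[(a)] With $C=T|\Omega|\big(1+\frac{T|B|^2}{2\beta}\big)$,
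\[
\int_Q\big|\cV(t_0,y_0,v_k)-\cV(t_0,y_0,V)\big|\,dt_0\,dy_0\le C\varepsilon_k^2 .
\]
\item[(b)] For every $(t_0,y_0)\in Q$ the control $u^*=u_V$ is optimal for
\eqref{eq:P}, and
\[
\norm{u_k-u^*}_{L^2}^2\le\frac{2K_V^2}{\beta}
\big(\cV(t_0,y_0,v_k)-V(t_0,y_0)\big).
\]
\item[(c)] We have
$\int_Q\norm{u_k-u^*}_{L^2}^2\,dt_0\,dy_0\le\frac2\beta K_V^2C\varepsilon_k^2$.
Along every subsequence with $\sum_j\varepsilon_{k_j}^2<\infty$, the controls
$u_{k_j}$ converge to $u^*$ strongly in $L^2((t_0,T);\R^M)$ for almost every
$(t_0,y_0)\in Q$.
\end{enumerate}
\end{theo}

\begin{proof}
Put $w_k=\cI_k(\vartheta_k)$. Let $v\in E$ be fixed and $\norm{w-v}\to0$. By
Lemma~\ref{lem:gronwall} and \eqref{eq:rho}, $y_w\to y_v$ in $L^\infty$ and
$u_w\to u_v$ in $L^2$, uniformly on $Q$. It follows that $\cJ$ is continuous on
$E$, and that the trajectories of every $v\in\overline\cD$ remain in $\Ob$. It
also follows that $w_k\in\cD$ for all $k$ from some $k_0$ on, because the
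trajectories of $V$ keep a fixed positive distance from $\R^d\setminus\Omega$.
For $k\ge k_0$ the feasible set of \eqref{eq:Pk} is thus closed and nonempty. The
objective is continuous, and it is coercive since $\cJ\ge0$, so a solution
exists.

Lemma~\ref{lem:identity} now applies to $V$, $v_k$ and $w_k$. Together with
\eqref{eq:rho} it gives, on $Q$,
\[
\cV(\cdot,\cdot,V)=V,\qquad \cV(\cdot,\cdot,v_k)\ge V,\qquad
\cV(\cdot,\cdot,w_k)\le V+\frac{T|B|^2}{2\beta}\varepsilon_k^2 .
\]
In particular $u^*$ is optimal, and the integral in (a) equals
$|Q|(\cJ(v_k)-\cJ(V))$. Since $|Q|\le T|\Omega|$, (a) follows by comparing
$\theta_k$ with $\vartheta_k$:
\[
\cJ(v_k)\le\cJ(w_k)+\gamma_kP(\vartheta_k)
\le\cJ(V)+\Big(\frac{T|B|^2}{2\beta}+1\Big)\varepsilon_k^2 .
\]
Lemma~\ref{lem:gronwall} gives $\norm{u_k-u^*}_{L^2}^2\le K_V^2\rho(v_k,V)^2$,
which is the inequality in (b) by Lemma~\ref{lem:identity}. Integrating it and
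using (a), we obtain the estimate in (c). If
$\sum_j\varepsilon_{k_j}^2<\infty$, then $\sum_j\norm{u_{k_j}-u^*}_{L^2}^2$ is
integrable over $Q$, so its terms tend to zero almost everywhere.
\end{proof}

\begin{rem}
We compare this with Theorem~1 of \citet{KV}. The existence statement is the same,
except that $\cI_k$ need not be injective. Enlarging $k_0$ so that
$\varepsilon_k\le1$, we obtain their linear estimate from (a), with a constant
that no longer depends on $f$ or $V$. Their last assertion is that, for almost
every initial condition, $(u_k)$ has a weakly convergent subsequence, and that
all such subsequences converge strongly to an optimal control. They prove it, on
$(t_0,T)$, after replacing $(v_k)$ by a subsequence whose costs converge to $V$
almost everywhere. Such subsequences exist by (a), and by (b) the controls
converge strongly to $u^*$ along any of them, at every point where the costs
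converge. No further extraction is needed. If $\sum_k\varepsilon_k^2<\infty$,
then by (c) no extraction is needed at all.
\end{rem}

\section{Examples}
\label{sec:examples}

We show that the two restrictions discussed in the introduction are necessary,
even if the maps $\cI_k$ are linear and injective. Let $T=\beta=1$,
$\omega=(-1,1)^2$ and $\Omega=(-3,3)^2$. Write $y=(x,z)$ and consider, with a
scalar control,
\[
x'=u-1,\qquad z'=0,\qquad \ell=0,\qquad g(x,z)=3-x .
\]
Then $J=3-x_0+\frac12(1-t_0)+\frac12\norm{u-1}_{L^2}^2$. The only optimal control
is $u^*\equiv1$, and it leaves the state at rest. Thus $V=3-x+\frac12(1-t)$ and
$V\in\cD$.

Suppose that $U_v=-\partial_xv$ is a function $a(z)$ of $z$ alone. Then
$u_v\equiv a(z_0)$, and $v\in\cD$ if $0\le a\le2$ on $(-1,1)$. Whenever such a
$v$ belongs to $\overline\cD$, averaging $J$ gives
\begin{equation}\label{eq:ls}
\cJ(v)=\cJ(V)+\tfrac18\norm{a-1}_2^2 .
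\end{equation}
Here and below $\norm{\cdot}_2$ and $\langle\cdot,\cdot\rangle$ refer to
$L^2(-1,1)$.

\subsection{Vanishing approximation error}

Take $X_k=\R$, $\cI_k(\theta)=\theta V$ and $\vartheta_k=1$. The feasible set
contains $[0,2]$, and by \eqref{eq:ls} the objective is
$\cJ(V)+\frac14(\theta-1)^2+\gamma P(\theta)$. Its derivative at $\theta=1$ is
$\gamma>0$, so $\theta_k\ne1$. Hence for every positive penalty coefficient the
integral in (a) is positive, although $\cI_k(\vartheta_k)=V$.

\subsection{Divergence of the full sequence}

We use the familiar sliding bumps. Choose smooth odd functions $h_k$ on $\R$
which vanish near $0$ and satisfy $0\le h_k\le\frac12$ on $[0,1]$. We require
that $\delta_k=\norm{h_k}_2\in(0,\frac12]$ tend to zero, and that for each
$z\in[\frac12,1]$ we have $h_k(z)=\frac12$ for infinitely many $k$. Odd
extensions of bumps over the successive dyadic subintervals of $[\frac12,1]$,
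starting at a sufficiently fine level, have these properties. Put
\[
b_k=h_k+\delta_kz,\qquad
\lambda_k=\frac{\norm{b_k}_2^2}{\langle b_k,z\rangle},\qquad
c_k=\lambda_kz-b_k .
\]
Then $|b_k|\le1$ on $(-1,1)$, $\norm{b_k}_2\le2\delta_k$ and
$\langle b_k,z\rangle\ge\frac23\delta_k$, so that $0<\lambda_k\le6\delta_k$. The
function $c_k$ is not zero on $(-1,1)$, since $h_k$ is not linear there. It is
orthogonal to $b_k$ by the choice of $\lambda_k$, and to $1$ because it is odd.
On $X_k=\R^2$ define
\[
\cI_k(\sigma,\tau)=\sigma\big(V-x\,b_k(z)\big)-\tau\,x\,c_k(z).
\]
The corresponding feedback is $a=\sigma(1+b_k)+\tau c_k$, so the linear map
$\cI_k$ is injective. Hypothesis~\ref{hyp} holds with $\vartheta_k=(1,1)$, for
which $\cI_k(\vartheta_k)-V=-\lambda_kxz$.

Let $r\in[0,1]$ and $\gamma_k>0$ be arbitrary. By \eqref{eq:ls} and
orthogonality, on the feasible set the objective equals
\[
\cJ(V)+\tfrac18\norm{\sigma(1+b_k)-1}_2^2+\tfrac18\tau^2\norm{c_k}_2^2
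+\gamma_kP(\sigma,\tau).
\]
This expression is strictly convex on $\R^2$. Its second term is smallest at
$\sigma=2/(2+\norm{b_k}_2^2)\in(0,1)$, and $P$ increases with $|\sigma|$ and
$|\tau|$. Its minimizer over $\R^2$ is therefore $(\sigma_k,0)$ with
$\sigma_k\in[0,1]$. This point is feasible, so it is the unique solution of
\eqref{eq:Pk}, and $u_k$ is the constant $\sigma_k(1+b_k(z_0))\in[0,2]$.

Suppose that, for almost every initial condition, all weakly convergent
subsequences of $(u_k)$ had an optimal limit. Then $\sigma_k(1+b_k(z))\to1$ for
almost every $z\in(-1,1)$. Adding the relations for $z$ and $-z$ gives
$\sigma_k\to1$. Hence $b_k\to0$, and so $h_k\to0$, almost everywhere in $(-1,1)$.
This contradicts the choice of $h_k$. Thus no choice of penalty coefficients
makes the last assertion of the original theorem true for the full sequence.

\section{Conclusion}

For a value function in $\cD$, the residual with respect to the optimal feedback
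determines the excess cost of a feasible feedback law and bounds its errors in
state and control. Under Hypothesis~\ref{hyp} these two facts yield the
convergence of the learning problems, with rates for both the cost and the
controls. The estimate for the controls uses the Lipschitz continuity of $U_V$,
and we make no claim about nonsmooth value functions.

\appendix
\section{Proof of Proposition~\ref{prop:HJB}}
\label{app}

Fix $(t,x)\in[0,T)\times\Omega$ and put $\bar p=\nabla_yV(t,x)$. For small $h>0$,
splitting the controls at time $t+h$ gives the dynamic programming principle
\[
V(t,x)=\inf_u\Big\{\int_t^{t+h}\Big(\ell(s,y)+\frac\beta2|u|^2\Big)ds
+V(t+h,y(t+h))\Big\},\qquad y(t)=x .
\]
Since $\ell,V\ge0$, we may restrict the infimum to controls with
$\frac\beta2\int_t^{t+h}|u|^2ds\le V(t,x)+1$. Their states satisfy
$|y(s)-x|=O(\sqrt h)$ uniformly. With $p(s)=\nabla_yV(t+h,y(s))$, the chain rule
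for $V(t+h,\cdot)$ and \eqref{eq:square} give
\[
V(t,x)-V(t+h,x)=\inf_u\int_t^{t+h}
\Big(H(s,y,p)+\frac\beta2\Big|u+\frac1\beta B^\top p\Big|^2\Big)ds .
\]
By continuity, the first term integrates to $hH(t,x,\bar p)+o(h)$, uniformly in
$u$. The integral of the second is nonnegative. It is $o(h)$ for the constant
control $-\frac1\beta B^\top\bar p$, which is a competitor for small $h$. Hence
the continuous function $V(\cdot,x)$ has the continuous right derivative
$-H(\cdot,x,\nabla_yV(\cdot,x))$, and
\[
V(t,x)=g(x)+\int_t^TH(s,x,\nabla_yV(s,x))\,ds .
\]
This identity extends to $[0,T]\times\Ob$ by continuity, which proves the
proposition. \qed

\end{document}
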